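# Rounds versus boundary samples in distributed robust games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a monotone game with an uncertain coupled constraint, in which each player can learn its convex uncertainty set in $\mathbb R^n$ only by sampling support points. In each round, the players sample locally and then pool their information. We assume bounded data, known costs and a Slater margin, and we do not charge for computation or message length. Accuracy is the Minty gap per player of a robustly feasible profile. For fixed $n\ge3$, we determine the resources needed to guarantee expected accuracy $\varepsilon$ for any number of players. Up to polylogarithmic factors in each resource, $r$ rounds and $q$ samples per player suffice exactly when
$$r\,q^{2/(n-2)}\gtrsim\varepsilon^{-1/2}.$$
Thus polylogarithmically many samples require about $\varepsilon^{-1/2}$ rounds, and polylogarithmically many rounds require about $\varepsilon^{-(n-2)/4}$ samples. For $n=2$, both resources can be polylogarithmic. The upper bound comes from a randomized protocol that averages posterior means of the equilibrium and is not claimed to be computationally efficient. The lower bound holds for all randomized protocols, already in potential games.

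## 1 Introduction

Players who share a limited resource face a coupled constraint, and the usual solution concept is the generalized Nash equilibrium (GNE). The variational GNE, at which all players pay the same price for the resource, solves a variational inequality [2]. When the constraint is known, it can be found by distributed projected dynamics [3] or by operator splitting [4].

In a robust game [5], the data are known only to lie in uncertainty sets. Uncertain coupled constraints were treated in [6], and for polyhedral sets in [7]. Xu, Chen and Qi [1] consider general convex sets that may have no analytic description, but whose boundaries can be sampled. Each player builds an inscribed polyhedron offline, and the players then solve one polyhedral game. In the worst case, Hausdorff accuracy $\varepsilon$ takes of order $\varepsilon^{-(n-1)/2}$ vertices [8, 9].

Interaction should reduce this cost, since the players can learn where the equilibrium lies before sampling further. Cutting-set methods [10] follow this idea. Online learning [11] and proximal saddle-point methods [12] give guarantees of $O(\varepsilon^{-2})$ and $O(\varepsilon^{-1})$ iterations. The closest result known to us is due to Dong, Jiang, Lee, Padmanabhan and Ye [13]. They minimize a sum of low-dimensional convex functions with nearly linear total oracle complexity and logarithmic dependence on $1/\varepsilon$. However, their bound on sequential steps grows with the number of summands. The classical lower bound for parallel convex optimization [14] does not explain this, because it uses a single high-dimensional unknown function.

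In this work, we determine how much sampling a given amount of interaction can save. The setting is a monotone game with bounded data, known costs and a Slater margin. The dimension $n$ is fixed, computation and message length are unrestricted, and accuracy is the Minty gap per player.

- For $n\ge2$ and any $\theta\in[\sqrt\varepsilon,1]$, expected accuracy $\varepsilon$ is reached with $\widetilde O(\theta/\sqrt\varepsilon)$ rounds and $\widetilde O(\theta^{-(n-2)/2})$ samples per player. The output always satisfies the original robust constraint. The bounds do not depend on the number of players, and need neither curvature of the sets nor strong monotonicity (Theorem 5.1).
- For $n\ge3$ and all $r,q\ge1$, there is a potential game with $\mathrm{poly}(r,q)$ players on which every protocol has worst-case error $\Omega(r^{-2}q^{-4/(n-2)})$. This matches the upper bound along the whole curve, up to logarithms (Theorem 5.2).

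Several tools are borrowed. Bayesian analysis followed by minimax duality comes from bandit theory [15, 16], zonoids of a distribution from [17], and nearest points to a spherical net from [8, 9]. The lower bound uses pointer chasing [18] and coset coding [19]. The new steps are an averaging theorem for posterior means (Theorem 4.1) and an embedding of pointer chasing in a product of low-dimensional cones.

Section 2 collects notation and standard facts, and Section 3 states the problem. Section 4 gives the sampling algorithm. Section 5 presents the upper and lower bounds, Section 6 illustrates them, and Section 7 concludes. Proofs are in the appendices.

## 2 Preliminaries

Let $\|\cdot\|$ be the Euclidean norm, $\mathbb B$ the closed unit ball of $\mathbb R^n$, and $e_1,\dots,e_n$ the standard basis. Throughout, $n\ge2$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $n$ and on the margin $\gamma$ of Assumption 3.1. The notation $\widetilde O$ hides such constants and powers of $\ln(1/\varepsilon)$.

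The next lemma is the centre-of-gravity method with an inexact oracle [20].

**Lemma 2.1.** *Let $\varphi$ be convex, with oscillation at most $V$, on a compact convex set $\Omega\subset\mathbb R^n$. Suppose a query at $p\in\Omega$ returns an affine function $a$ with $a\le\varphi$ on $\Omega$ and $a(p)\ge\varphi(p)-\delta$. Then a deterministic method with $C\ln(2+V/\delta)$ queries finds a queried point $p$ with $\varphi(p)\le\min_\Omega\varphi+2\delta$.*

Indeed, each cut through the centroid removes a constant fraction of the volume [21]. Eventually a cut removes a point of the $\delta/V$-homothet of $\Omega$ about a minimizer. The query with the least value of $a(p)$ is then good enough.

By John's theorem, every origin-symmetric convex body $Z$ has a linear image with $\mathbb B\subset AZ\subset\sqrt n\,\mathbb B$.

The *centred zonoid* of a bounded random vector $X$ is
$$Z=\{\mathbb E[\phi\,(X-\mathbb EX)]:|\phi|\le1\},$$
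where $\phi$ ranges over random variables. Its support function is $u\mapsto\mathbb E|u^{\mathrm T}(X-\mathbb EX)|$. Taking $\chi=1+(\phi-\mathbb E\phi)/2$ shows that
$$p\in\mathbb EX+\tfrac12Z\quad\Longrightarrow\quad p=\mathbb E[\chi X]\ \text{ with }\ 0\le\chi\le2,\ \mathbb E\chi=1.\tag{1}$$

Finally, let $0\le U_t\le b_0$ be a martingale and let $0<\delta\le b_0$. Integrating Doob's inequality $\mathbb P(\max_tU_t\ge u)\le\mathbb EU_0/u$ gives
$$\mathbb E\max_tU_t\le\delta+\ln(b_0/\delta)\,\mathbb EU_0.\tag{2}$$

## 3 Problem Formulation

There are $N$ players. Player $i$ chooses $x_i\in\Theta_i$ to minimize $J_i(x_i,x_{-i})$. The constraint $\sum_i\omega_i^{\mathrm T}x_i\le b$ must hold for all $\omega_i\in\mathcal M_i$. Write $\Theta=\prod_i\Theta_i$, $\mathcal M=\prod_i\mathcal M_i$, and
$$h_i(u)=\max_{\omega\in\mathcal M_i}\omega^{\mathrm T}u,\qquad H(x)=\sum_ih_i(x_i),\qquad\mathcal X=\{x\in\Theta:H(x)\le b\}.$$
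The pseudo-gradient $F$ has blocks $F_i=\nabla_{x_i}J_i$.

**Assumption 3.1.**

- The sets $\Theta_i,\mathcal M_i\subset\mathbb B$ are nonempty, compact and convex.
- The map $F$ is continuous and monotone on $\Theta$, and $\|F_i\|\le1$ there.
- A known point $x^0\in\Theta$ satisfies $H(x^0)\le b-\gamma N$, where $\gamma\in(0,1/4]$ is fixed.

**Definition 3.1.** The *Minty gap per player* of $x\in\mathcal X$ is
$$\operatorname{Gap}(x)=\frac1N\max_{y\in\mathcal X}F(y)^{\mathrm T}(x-y).$$

**Remark 3.1.** This is the standard merit function for monotone problems [2, 12]. It is nonnegative and vanishes exactly at the variational GNE. Suppose also that $F$ is $L_F$-Lipschitz and each $J_i$ is $\mu$-strongly convex in $x_i$, with $0<\mu\le L_F$. Testing at $x+\frac{\mu}{2L_F}(y-x)$ gives
$$\frac1N\sum_i\big[J_i(x)-J_i(y_i,x_{-i})\big]\le\frac{2L_F}{\mu}\operatorname{Gap}(x),\qquad y\in\mathcal X.$$
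So the gap bounds the average gain from deviating. It bounds each individual gain, as in the $\varepsilon$-GNE of [1], with an extra factor $N$.

The data $F,\Theta,b,x^0$ are common knowledge. The set $\mathcal M_i$ is accessible only to player $i$, through *samples*. A sample in direction $u$ returns a maximizer of $\omega^{\mathrm T}u$ over $\mathcal M_i$, chosen by an arbitrary fixed rule. This is the operation used in [1] to add a vertex to an inscribed polyhedron.

**Definition 3.2.** An *$(r,q)$-protocol* has $r$ rounds and may use shared randomness. In each round, every player takes samples adaptively, based on the public history and its own answers. All answers become public at the end of the round. Each player takes at most $q$ samples in total. The output is a function of the final public history and the shared randomness.

**Remark 3.2.** Computation and message length are free. Solving a polyhedral game over a connected network therefore fits between two rounds, and the scheme of [1] has $r=1$. A lower bound in this model also applies when players can talk only to their neighbours.

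## 4 Algorithm Design

In this section, we fix a price $\lambda\ge0$ and suppose that $\mathcal M$ is drawn from a known finite prior. Section 5 removes both restrictions. For each $\mathcal M$, choose $(x^*,\omega^*)\in\Theta\times\mathcal M$ such that
$$(F(x^*)+\lambda\omega^*)^{\mathrm T}(y-x^*)\ge0\quad(y\in\Theta),\qquad\omega^{*\mathrm T}x^*=H(x^*).\tag{3}$$
Such a pair exists, because any solution of the variational inequality for the continuous map $(x,\omega)\mapsto(F(x)+\lambda\omega,-x)$ on $\Theta\times\mathcal M$ satisfies (3).

The output will be a weighted average of the posterior means of $(x^*,\omega^*)$. Jensen's inequality handles the known part of the game. It does not handle the unknown functions, which are correlated with the equilibrium. Player $i$ therefore has two tasks of the same form, given by the pairs
$$(f,X)=(h_i,x_i^*)\qquad\text{and}\qquad(f,X)=(\operatorname{dist}(\cdot,\mathcal M_i),\omega_i^*).\tag{4}$$
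In each task it must sample so that Jensen's inequality nearly holds.

Fix $0<\delta\le1/3$ and $\delta\le\theta\le1$, and put $\ell=\lceil\ln(1/\delta)\rceil$. Call $f:\mathbb R^n\to\mathbb R$ *admissible* if it is convex and 1-Lipschitz, $|f(0)|\le1$, and it comes with the following deterministic oracle. A call at $p\in4\mathbb B$ returns a 2-Lipschitz affine function $a$ with
$$a\le f\ \text{ on }4\mathbb B,\qquad a(p)\ge f(p)-\delta^2.$$
Appendix D simulates these oracles for the functions in (4).

The first lemma approximates $f$ as seen from a point $z$. It allows a constant-factor loss both along rays from $z$ and in height. Only $(n-1)$-dimensional slices of level sets are then needed, which explains the exponent $n-2$.

**Lemma 4.1.** *For $z\in\mathbb B$ and an invertible matrix $S$, there is a deterministic procedure $\mathrm{Approx}(z,S)$ with at most $C\ell^3\theta^{-(n-2)/2}$ calls and the following property. Let $f,f'$ be admissible functions that give the same answers, and let $a_0$ be the answer at $z$. Put*
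$$D(v)=(f-a_0)(z+v),\qquad D'(v)=(f'-a_0)(z+v).$$
*Whenever $\|v\|\le3$ and $\|Sv\|\le1$, there exist $\alpha\in[1/2,1]$ and $p\in\mathbb R^n$ such that*
$$\|S(p-\alpha v)\|\le3\theta,\qquad D(p)\le16D'(v)+16\delta.$$

Now let $(f,X)$ be random on a finite probability space, with $f$ admissible and $X\in\mathbb B$. Let $\mathbb E_t$ denote conditional expectation given the information at time $t$. This information increases with $t$. It includes all answers to calls made before time $t$, and may include anything else.

Let $\xi$ be uniform on $\{\pm e_1,\dots,\pm e_n\}$, independent of everything and never revealed. Put
$$\widetilde X=X+\delta\xi,\qquad\bar X_t=\mathbb E_tX=\mathbb E_t\widetilde X.$$
Let $Z_t$ be the centred zonoid of the conditional law of $\widetilde X$. Its support function shows that
$$(\delta/n)\mathbb B\subset Z_t\subset3\mathbb B.\tag{5}$$

The algorithm uses $K=32n^4$, a constant $\rho\in(0,1)$ and an integer $\beta\le C\ell^2$. The last two are fixed in Appendix B. For an integer window length $w$, put
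$$\rho_1=\frac{\rho}{4\sqrt n},\qquad\eta=\frac{6\beta}{w},\qquad R=\frac{\rho_1}{96\eta\theta},\qquad T=(\ell+1)w.$$
Time is divided into *eras*, which fix a local norm. Eras are divided into *epochs*, which fix a centre.

**Algorithm 1** (for each pair $(f,X)$ in (4))

*Initialization.* An era and an epoch start at time $0$. Whenever an era starts, at time $\tau$, choose $A$ with $\mathbb B\subset AZ_\tau\subset\sqrt n\,\mathbb B$.

*Renewal at $t=1,\dots,T$.* Let $\tau$ and $\sigma$ be the starts of the current era and epoch.

1. If $\mathbb E_t\|A(\widetilde X-\bar X_\tau)\|>K$ or $\rho\mathbb B\not\subset AZ_t$, start a new era and a new epoch.
2. Otherwise, if $\|A(\bar X_t-\bar X_\sigma)\|>\rho_1/16$, start a new epoch.

*Sampling.* At the start $\sigma<T$ of each of the first $\beta$ epochs:

1. Call the oracle at the points $\bar X_\sigma\pm(\rho/4)A^{-1}e_k$, for $k=1,\dots,n$.
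2. Run $\mathrm{Approx}(\bar X_\sigma,A/R)$ and $\mathrm{Approx}(\bar X_\sigma,I/3)$.

*Output.* Return $\widehat X=\sum_{t=0}^T\pi_t\bar X_t$, where $\pi_t\propto e^{t/w}$ and $\sum_t\pi_t=1$.

A player thus samples only when its own posterior has changed appreciably. This happens rarely, whatever the other players reveal.

**Lemma 4.2.** *The parameters $\rho$ and $\beta\le C\ell^2$ can be chosen so that there are more than $\beta$ epochs with probability at most $\delta$.*

**Theorem 4.1.** *If $w\ge C\ell^3$, then Algorithm 1 makes at most $C\ell^5\theta^{-(n-2)/2}$ calls, and*
$$\mathbb Ef(\widehat X)\le\mathbb Ef(X)+C\ell^5\frac{\theta^2}{w^2}+C\delta.$$

**Remark 4.1.** The square arises as follows. Up to $O(\delta)$, Jensen's inequality can fail only at the start of an epoch. At other times it holds with a margin. That margin absorbs a later failure unless the target is about $w/\theta$ local units away. Up to logarithms, this has probability $\theta/w$ and then costs $\theta/w$.

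## 5 Equilibrium Analysis

Minimax duality removes the prior, and bisection finds the price. This gives the upper bound.

**Theorem 5.1.** *Let $n\ge2$, $0<\varepsilon\le1/3$ and $\sqrt\varepsilon\le\theta\le1$. For all public data $F,\Theta,b,x^0$, there is a randomized $(r,q)$-protocol with*
$$r\le C\frac{\theta}{\sqrt\varepsilon}\ln^5\frac1\varepsilon,\qquad q\le C\theta^{-(n-2)/2}\ln^7\frac1\varepsilon$$
*and the following property. Whenever Assumption 3.1 holds, its output $\hat x$ always lies in $\mathcal X$, and $\mathbb E\operatorname{Gap}(\hat x)\le\varepsilon$. The constants do not depend on $N$.*

For the converse, each player receives a truncated cone whose edges carry hidden bits. The bits encode a path through several levels of players, and only players on the path act at equilibrium. To prevent blind sampling from revealing the path, each pointer is shared among many players by a coset code, as in [19].

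**Lemma 5.1.** *Let $s\ge128$ be a multiple of $64$. There is a random word in $\{0,1\}^s$, always with $s/2$ zeros, that determines a uniform secret in $\{0,1\}^{s/8}$ and has two properties.*

1. *Any $s/64$ coordinates are jointly independent of the secret.*
2. *If two possible words have different secrets, then at least $s/64$ coordinates equal $1$ in the first and $0$ in the second.*

**Theorem 5.2.** *Let $n\ge3$, and let $r,q\ge1$ be integers. There are a game with a smooth convex potential and*
$$N\le Cr^3q^{1+4/(n-2)}\ln(2rq)$$
*players, and a distribution of uncertainty sets satisfying Assumption 3.1 with $\gamma=1/4$, for which the following holds. With probability at least $3/4$, the output of any $(r,q)$-protocol is infeasible or satisfies*
$$\operatorname{Gap}(\hat x)\ge c\,r^{-2}q^{-4/(n-2)}.$$
*This remains true if the players may divide a total budget of $Nq$ samples adaptively.*

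**Remark 5.1.** Halving the potential and adding a sufficiently small quadratic makes $F$ strictly monotone, as in [1], and changes only $c$. Allowing small constraint violations does not help either. In this game $b=N/4$, so $H(x)\le b+\varepsilon N$ with $\varepsilon\le1/4$ implies that $(1-4\varepsilon)x$ is feasible. This scaling increases the gap by at most $4\varepsilon$.

Let $\mathcal R(\varepsilon,q)$ be the least $r\ge1$ for which $(r,q)$-protocols can guarantee a feasible output with expected gap at most $\varepsilon$, for every $N$ and every game satisfying Assumption 3.1. Theorem 5.2, together with Theorem 5.1 for $\theta=q^{-2/(n-2)}$, gives the trade-off.

**Corollary 5.1.** *For $n\ge3$, $0<\varepsilon\le1/3$ and integers $1\le q\le\varepsilon^{-(n-2)/4}$,*
$$\mathcal R(\varepsilon,q)\ge\frac{c}{\sqrt\varepsilon\,q^{2/(n-2)}},\qquad\mathcal R\Big(\varepsilon,\,Cq\ln^7\frac1\varepsilon\Big)\le\frac{C\ln^5(1/\varepsilon)}{\sqrt\varepsilon\,q^{2/(n-2)}}.$$

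**Remark 5.2.** If $F=\nabla\Phi$, both theorems also hold for the error $(\Phi(\hat x)-\min_{\mathcal X}\Phi)/N$. This error is at least the Minty gap, and Appendix D covers it as well. So the same trade-off governs robust convex programs with one coupled constraint.

## 6 Examples

The results concern information rather than running time, so we illustrate them with exponents rather than simulations. Table 1 compares offline approximation with three points on the optimal curve.

**Table 1.** Resources for accuracy $\varepsilon$ when $n\ge3$, up to logarithmic factors.

| Scheme | Samples per player | Rounds |
|---|---|---|
| Offline Hausdorff approximation | $\varepsilon^{-(n-1)/2}$ | $1$ |
| $\theta=\varepsilon^{1/2}$ | $\varepsilon^{-(n-2)/4}$ | polylogarithmic |
| $\theta=\varepsilon^{1/n}$ | $\varepsilon^{-(1/2-1/n)}$ | $\varepsilon^{-(1/2-1/n)}$ |
| $\theta=1$ | polylogarithmic | $\varepsilon^{-1/2}$ |

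The demand response example of [1] has $n=2$. For any planar game satisfying Assumption 3.1, the choice $\theta=\sqrt\varepsilon$ makes both resources polylogarithmic.

For $n=3$, polylogarithmically many rounds reduce the sample count from $\varepsilon^{-1}$ to $\widetilde O(\varepsilon^{-1/4})$. In the worst case, however, at least one of the two resources must be of order $\varepsilon^{-1/6}$.

## 7 Conclusion

For monotone robust games under Assumption 3.1, we have determined the trade-off between rounds and boundary samples, up to logarithms and uniformly in the number of players. In every fixed dimension $n\ge3$, either resource can be polylogarithmic, but in the worst case not both.

The upper bound uses known costs and a minimax argument over a very large finite set. It remains open whether an efficient algorithm with short messages attains the same curve.

## Appendix A. Proof of Lemma 4.1

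The procedure first calls the oracle at $z$. The functions $D,D'$ are convex and 3-Lipschitz. They are at most $\delta$ at the origin and take values in $[0,10]$ on $3\mathbb B$.

For each coordinate $k$, each sign, and each integer $j\ge0$ with $2^{-j}\ge\theta/(2\sqrt n)$, consider the slice
$$\Omega=\{p:\|p\|\le3,\ \|Sp\|\le1,\ (Sp)_k=\pm2^{-j}\}.$$
Empty slices are skipped. The set $S\Omega$ lies in the hyperplane $\Pi=\{y:y_k=\pm2^{-j}\}$, within distance $1$ of $o=\pm2^{-j}e_k$. Take a $\sqrt\theta$-net $\mathcal N$ of the sphere of radius $3$ about $o$ in $\Pi$, with $|\mathcal N|\le C\theta^{-(n-2)/2}$.

For each $g\in\mathcal N$ and each height $\nu=2^i\delta\le22$ with $i\ge0$, apply Lemma 2.1 on $\Omega$ to
$$\varphi(p)=\|g-Sp\|+\max\{D(p)-\nu,0\}/\nu.$$
The oracle error is at most $\delta^2/\nu\le\delta$, and the oscillation is at most $C/\delta$. Denote the result by $p_g$. There are $O(\ell)$ slices, $O(\ell)$ heights and $O(\ell)$ calls per minimization, which gives the stated count.

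Now fix $v$. If $\|Sv\|\le\theta$, take $p=0$ and $\alpha=1$. Otherwise some coordinate of $Sv$ has absolute value at least $\theta/\sqrt n$. Hence $\alpha v$ lies in one of the slices for some $\alpha\in[1/2,1]$. Put $y=\alpha Sv$.

Let $\nu$ be the least height with $\nu\ge D'(v)+\delta$. Then $D'(\alpha v)\le\nu\le2D'(v)+2\delta$. The runs for $f$ and $f'$ coincide, so the guarantee for $f'$ gives
$$\|g-Sp_g\|+\max\{D'(p_g)-\nu,0\}/\nu\le\|g-y\|+2\delta\le6.\tag{6}$$
Thus $D'(p_g)\le7\nu$. Since $p_g$ was queried, $D(p_g)\le D'(p_g)+\delta^2\le8\nu$.

Let $u$ be a unit vector parallel to $\Pi$. The ray from $y$ in direction $u$ meets the sphere at distance at least $2$. Choose $g\in\mathcal N$ within $\sqrt\theta$ of that point. The component of $g-y$ along $u$ is at least $1$, and its orthogonal component has norm at most $\sqrt\theta$. Hence $\|g-y\|\le u^{\mathrm T}(g-y)+\theta/2$. By (6),
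$$u^{\mathrm T}Sp_g\ge u^{\mathrm T}y-3\theta.$$
Since $u$ is arbitrary, some convex combination $p$ of the points $p_g$ satisfies $\|Sp-y\|\le3\theta$. By convexity, $D(p)\le8\nu\le16D'(v)+16\delta$. ∎

## Appendix B. Proof of Lemma 4.2

**Step 1: eras.** Consider an era starting at $\tau$, and put $Y_t=\mathbb E_t\|A(\widetilde X-\bar X_\tau)\|$ for $t\ge\tau$. This is a martingale. Summing the support function of $AZ_\tau$ over the coordinate vectors gives $Y_\tau\le n^2$. The triangle inequality gives $AZ_t\subset2Y_t\mathbb B$.

If the next era starts at $\tau'\le T$, put
$$V=(\operatorname{vol}Z_{\tau'}/\operatorname{vol}Z_\tau)^{1/(2n)},$$
and otherwise put $V=0$. An era can end in two ways.

- If $Y_{\tau'}>K$, then $V\le\sqrt{2Y_{\tau'}}\le Y_{\tau'}\sqrt{2/K}$. By optional stopping, this case contributes at most $n^2\sqrt{2/K}=1/4$ to $\mathbb E_\tau V$.
- Otherwise $AZ_{\tau'}$ lies in $2K\mathbb B$ and in a slab of width $2\rho$. Then $V^{2n}\le2\rho(4K)^{n-1}/\operatorname{vol}\mathbb B$. Fix $\rho$ so small that this implies $V\le1/4$.

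Thus $\mathbb E_\tau V\le1/2$. By (5), the product of the factors $V$ over consecutive completed eras is at least $(\delta/(3n))^{1/2}$. So $k$ further eras start with conditional probability at most $(3n/\delta)^{1/2}2^{-k}$. The expected number of further eras is therefore at most $C\ell$.

**Step 2: epochs within an era.** The martingale $U_t=A(\bar X_t-\bar X_\tau)$ satisfies $\|U_t\|\le Y_t$. In particular, it stays in $K\mathbb B$ during the era. The function $\phi(u)=\sqrt{1+\|u\|^2}$ is convex, and strongly convex on $K\mathbb B$.

Consider successive epoch starts $\sigma\le\sigma'$, stopped at the next era or at $T$. The quantity
$$\phi(U_{\sigma'})-\phi(U_\sigma)-\nabla\phi(U_\sigma)^{\mathrm T}(U_{\sigma'}-U_\sigma)$$
is nonnegative. It is at least a constant $c$ if $\sigma'$ starts another epoch of the same era. The linear term has conditional mean zero.

Summing from any epoch start and using $\phi(U_t)\le1+Y_t$, we find that the era has at most $(1+K)/c$ further epochs in conditional expectation.

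**Step 3: the tail.** From any epoch start, the conditional expected number of further epochs is at most $C_1\ell$, for an integer constant $C_1$. By Markov's inequality, $2C_1\ell$ further epochs start with conditional probability at most $1/2$. Repeating this $2\ell$ times proves the lemma with $\beta=4C_1\ell^2$. ∎

## Appendix C. Proof of Theorem 4.1

The count of calls follows from Lemma 4.1 and $\beta\le C\ell^2$. By taking the constant in $w\ge C\ell^3$ large, we may assume that $\eta\le1/4$ and that $\eta\ell$ is below any prescribed constant.

Call a time $s$ *good* if it lies in one of the first $\beta$ epochs and is not the start of that epoch. Whether $s$ is good is known at time $s$. Put
$$z_t=(\bar X_t,\mathbb E_tf(\widetilde X)),\qquad V(x,y)=f(x)-y.$$
For each outcome, $V$ is convex on $\mathbb R^{n+1}$.

**Step 1: a margin at good times.** Fix a good time $s$, with epoch start $\sigma$ and matrix $A$. Let $a_0$ be the answer at $\bar X_\sigma$, and define
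$$D(u)=(f-a_0)(\bar X_\sigma+u),\qquad v=\widetilde X-\bar X_\sigma,\qquad\kappa_s=\mathbb E_sD(v)\ge0.$$
The renewal rules give
$$\rho\mathbb B\subset AZ_s,\qquad\|A(\bar X_s-\bar X_\sigma)\|\le\rho_1/16,\qquad\mathbb E_s\|Av\|\le2K.\tag{7}$$

Each test point $p=\bar X_\sigma\pm(\rho/4)A^{-1}e_k$ therefore lies in $\bar X_s+Z_s/2$. Write $p=\mathbb E_s[\chi\widetilde X]$ as in (1). The answer $a_p$ at $p$ is known at time $s$, so
$$D(p-\bar X_\sigma)\le\delta+(a_p-a_0)(p)=\delta+\mathbb E_s\big[\chi\,(a_p-a_0)(\widetilde X)\big]\le\delta+2\kappa_s.$$
The convex hull of the vectors $\pm(\rho/4)e_k$ contains $\rho_1\mathbb B$. Hence
$$D(u)\le2\kappa_s+\delta\qquad\text{whenever }\|Au\|\le\rho_1.\tag{8}$$

**Step 2: mixing in another outcome.** Let primes refer to any outcome with the same information at time $s$. For $0\le\eta'\le\eta$, put
$$\zeta=(1-\eta')z_s+\eta'(\widetilde X',f'(\widetilde X')),\qquad u=(1-\eta')(\bar X_s-\bar X_\sigma)+\eta'v'.$$
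Subtracting the affine function $a_0$ gives
$$V(\zeta)=D(u)-(1-\eta')\kappa_s-\eta'D'(v')\le D(u)-\tfrac34\kappa_s.$$

Suppose first that $\|Av'\|\le R$. Take $p,\alpha$ from Lemma 4.1 with $S=A/R$, and write $u=(\eta'/\alpha)p+e$. By (7),
$$\|Ae\|\le\rho_1/16+6\eta\theta R=\rho_1/8.$$
Express $u$ as a convex combination of $p$, $8e$ and $0$. By (8),
$$D(u)\le32\eta D'(v')+\kappa_s/4+C\delta.$$

If $\|Av'\|>R$, use $S=I/3$ instead. The same bound then holds at the point $(\eta'/\alpha)p+(1-\eta')(\bar X_s-\bar X_\sigma)$. This point is within $18\eta\theta$ of $u$, and $D$ is 3-Lipschitz.

Define the bounded nonnegative random variable
$$\Xi_s=32\eta D(v)+54\eta\theta\,\mathbf 1\{\|Av\|>R\}.$$
In both cases we have shown that $V(\zeta)\le\Xi_s'-\kappa_s/2+C\delta$.

For $t\ge s$, the point $z_t$ is an average of points $(\widetilde X',f'(\widetilde X'))$ of the kind just considered. Put $\Xi_s^*=\max_{s\le t\le T}\mathbb E_t\Xi_s$. Convexity now gives
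$$V\big((1-\eta')z_s+\eta'z\big)\le\Xi_s^*-\kappa_s/2+C\delta\tag{9}$$
for all $z\in\operatorname{conv}\{z_s,\dots,z_T\}$ and all $\eta'\in[0,\eta]$.

By (7) and Markov's inequality, $\mathbb E_s\Xi_s\le32\eta\kappa_s+C\eta^2\theta^2$. Inequality (2) and the smallness of $\eta\ell$ therefore yield
$$\mathbb E_s\big[2\Xi_s^*-\kappa_s/2\big]\le C\ell\eta^2\theta^2+C\delta.\tag{10}$$

**Step 3: regrouping the average.** Suppose there are at most $\beta$ epochs, so at most $\beta$ times are not good. Each such time $t\ge w$ has at least $w/2$ good times in $[t-w,t-1]$. Divide its weight $\pi_t$ equally among them.

A good time $s$ receives total weight at most $2e\beta\pi_s/w\le\eta\pi_s$, all from later times. The times $t<w$ have total weight at most $e^{-\ell}\le\delta$. Apply convexity and then (9) to each group:
$$V\Big(\sum_t\pi_tz_t\Big)\le\sum_{s\text{ good}}\pi_s\big(2\Xi_s^*-\kappa_s/2\big)+C\delta.$$

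Both sides are bounded in absolute value by a constant. So, by Lemma 4.2, outcomes with more than $\beta$ epochs add only $C\delta$ in expectation. Taking expectations and using (10),
$$\mathbb Ef(\widehat X)-\mathbb Ef(\widetilde X)\le C\ell\eta^2\theta^2+C\delta.$$
Finally, $f(\widetilde X)\le f(X)+\delta$ and $\eta\le C\ell^2/w$. ∎

## Appendix D. Proof of Theorem 5.1

Put $\Psi(x,y)=F(y)^{\mathrm T}(x-y)$. We use only that $\Psi$ is continuous and convex in $x$, and that
$$\Psi(x,x)=0,\qquad|\Psi|\le2N,\qquad\Psi(x,y)\le F(x)^{\mathrm T}(x-y).$$
When $F=\nabla\Phi$, these properties also hold for $\Psi(x,y)=\Phi(x)-\Phi(y)$. For $0\le\lambda\le3/\gamma$, define
$$\Gamma_\lambda(x)=\max_{y\in\Theta}\{\Psi(x,y)+\lambda H(x)-\lambda H(y)\}\ge0.$$

**Step 1: oracles and types.** Let $\delta_0=\delta^2/48$. In Steps 1–3, restrict sampling directions to a finite $\delta_0$-net of the unit sphere. Round each answer to a fixed finite $\delta_0$-net of $\mathbb B$.

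For $p\in4\mathbb B$, sample the direction nearest to $p/\|p\|$, or any fixed direction if $p=0$. If $\hat\omega$ is the rounded answer, then $a(x)=\hat\omega^{\mathrm T}x-4\delta_0$ satisfies $a\le h_i$ on $4\mathbb B$ and $a(p)\ge h_i(p)-16\delta_0$.

Next, $\operatorname{dist}(p,\mathcal M_i)=\max_{\|u\|\le1}\{u^{\mathrm T}p-h_i(u)\}$. With $O(\ell)$ samples, Lemma 2.1 gives a $32\delta_0$-optimal $u$ and a number $\hat h\in[h_i(u),h_i(u)+16\delta_0]$. The affine function $\omega\mapsto u^{\mathrm T}\omega-\hat h$ is a valid answer for the distance function. So both functions in (4) are admissible.

The *type* of an instance is its complete table of rounded answers. There are finitely many types, and we fix one representative of each. Instances of the same type produce the same transcript. Their support functions differ by at most $4\delta_0$ on $\mathbb B$, so their functions $\Gamma_\lambda$ differ by at most $CN\delta$.

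**Step 2: a known prior.** Fix a prior on the representatives. Run Algorithm 1 simultaneously on all $2N$ pairs in (4), with the public transcript as the information. On a transcript of prior probability zero, stop and return $x^0$. This takes $T$ rounds and at most $C\ell^6\theta^{-(n-2)/2}$ samples per player. The outputs are
$$(\hat x,\hat\omega)=\sum_t\pi_t\mathbb E_t(x^*,\omega^*),\qquad\hat x\in\Theta.$$

The function
$$\psi(x,\omega)=\max_{y\in\Theta}\{\Psi(x,y)-\lambda\omega^{\mathrm T}y\}$$
is convex and does not depend on $\mathcal M$. By (3), $\psi(x^*,\omega^*)+\lambda H(x^*)\le0$. Since $\|y_i\|\le1$,
$$\Gamma_\lambda(\hat x)\le\psi(\hat x,\hat\omega)+\lambda\sum_i\big[h_i(\hat x_i)+\operatorname{dist}(\hat\omega_i,\mathcal M_i)\big].$$
Apply Jensen's inequality to $\psi$ and Theorem 4.1 to each remaining term. This gives
$$\mathbb E\Gamma_\lambda(\hat x)\le CN\big(\ell^5\theta^2/w^2+\delta\big).\tag{11}$$

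**Step 3: removing the prior.** Each deterministic protocol with these budgets has a bounded loss vector indexed by the types. By Step 2, every prior gives some such vector an average loss bounded as in (11).

Apply the minimax theorem to the closed convex hull of these vectors. It yields a finite mixture of protocols that satisfies the same bound on every representative, up to an extra $N\delta$. By Step 1, this mixture satisfies (11) on every instance, with a larger $C$.

**Step 4: finding the price.** Let $x(\lambda)$ be the output of this protocol, run with fresh randomness. After each run, use one more round and one exact sample per player to evaluate $H(x(\lambda))$. Begin with $\lambda=0$ and $\lambda=3/\gamma$.

If $H(x(0))\le b$, return $x(0)$. Its gap is at most $\Gamma_0(x(0))/N$.

Otherwise, if $H(x(3/\gamma))>b$, return $x^0$. Testing with $y=x^0$ shows that $\Gamma_{3/\gamma}(x(3/\gamma))\ge N$ in this case, while $\operatorname{Gap}(x^0)\le2$.

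In the remaining case, $O(\ell)$ bisection steps give prices $\lambda_-<\lambda_+\le\lambda_-+\delta$ whose outputs satisfy $H(x_-)>b\ge H(x_+)$. Choose $\alpha\in[0,1]$ with $\alpha H(x_-)+(1-\alpha)H(x_+)=b$, and return $\hat x=\alpha x_-+(1-\alpha)x_+$. This point is feasible by convexity. For $y\in\mathcal X$,
$$\Psi(x_\pm,y)\le\Gamma_{\lambda_\pm}(x_\pm)+\lambda_\pm(b-H(x_\pm)).$$
Since $|H|\le N$ on $\Theta$, averaging gives
$$\Psi(\hat x,y)\le\max_\pm\Gamma_{\lambda_\pm}(x_\pm)+2N\delta.$$

In all cases the output is feasible, and $N\operatorname{Gap}(\hat x)$ is at most $2N\delta$ plus twice the sum of the losses of all runs. Therefore
$$\mathbb E\operatorname{Gap}(\hat x)\le C(\ell^6\theta^2/w^2+\ell\delta).$$
Take $\delta=c\varepsilon^2$ with $c$ small, and $w=\lceil C\ell^3\theta/\sqrt\varepsilon\rceil$ with $C$ large. The expected gap is then at most $\varepsilon$. The protocol uses $O(\ell^2w)$ rounds and $O(\ell^7\theta^{-(n-2)/2})$ samples per player. ∎

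## Appendix E. Proof of Lemma 5.1

Put $k=s/2$, and take independent uniform matrices $G_0,G_1\in\mathbb F_2^{k\times k/4}$. At most $2^{0.21k}$ binary vectors of length $k$ have weight at most $k/32$. Union bounds therefore give the following.

- Some $k/32$ rows of $G_0$ are dependent with probability at most $2^{-0.04k}$.
- Some nonzero pair $(u,\sigma)$ gives $G_0u+G_1\sigma$ weight at most $k/32$ with probability at most $2^{-0.29k}$.

Since $k\ge64$, we can fix matrices for which neither event occurs. For independent uniform $u$ and $\sigma$, let the word be $G_0u+G_1\sigma$ followed by its complement, and let the secret be $\sigma$.

Independence of the rows gives property 1. For two different secrets, the first halves differ in more than $k/32=s/64$ positions. Each such position gives one coordinate of the kind required in property 2. ∎

## Appendix F. Proof of Theorem 5.2

**Step 1: the uncertainty sets.** For $0<\theta\le1/4$, take a maximal family of unit vectors $v_a\in\mathbb R^{n-1}$ with pairwise inner products at most $1-\theta$. It has at least $c\theta^{-(n-2)/2}$ members. Given bits $\beta_a$, define
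$$M=\operatorname{conv}\Big(\{0\}\cup\big\{\tfrac12\big(1,(1-\theta+\theta\beta_a)v_a\big)\big\}_a\Big)\subset\mathbb B.$$
Samples return vertices, with ties broken in a fixed order.

Consider a direction $(u_0,\bar u)$ with $\|\bar u\|=1$. By maximality, some $a$ has $\bar u^{\mathrm T}v_a>1-\theta$. So a nonzero vertex can be a maximizer only if $\bar u^{\mathrm T}v_a\ge1-2\theta$. By packing, at most $C_0=C_0(n)$ indices satisfy this. If $\bar u=0$, only the first index matters.

Each sample can thus be simulated by *probing* at most $C_0$ bits, whose positions depend only on the direction. We make all probes public at the end of their round.

Choose the parameters as follows.

- Let $d$ be a power of two in $[3072C_0q,\,6144C_0q)$.
- Let $\theta=cd^{-2/(n-2)}\le1/4$, with $c$ so small that there are at least $d$ vectors $v_a$. Only $d$ of them carry variable bits, and the other bits are zero.
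- Let $L=2r+1$, and let $m$ be a power of two in $[256L/\theta,\,512L/\theta)$.
- Put $W=md$, $B=64\log_2W$ and $s=B(W-1)$.

**Step 2: the hidden path.** Let $\mathbb F$ be the field with $W$ elements. Fix an additive isomorphism $(\pi,\pi')$ from $\mathbb F$ to a product of groups of orders $m$ and $d$. Let $t_1,\dots,t_s$ list each nonzero element of $\mathbb F$ exactly $B$ times.

There are $N_0=Lsm$ *main players*, indexed by $(j,k,p)$. Here $1\le j\le L$ is the level, $1\le k\le s$, and $p$ lies in the range of $\pi$.

A *node* is a pair $(j,g)$ with $g\in\mathbb F$. Each node receives an independent word from Lemma 5.1. Its $k$th bit is held by player $(j,k,\pi(gt_k))$, at direction index $\pi'(gt_k)$. Since $g\mapsto gt_k$ is a bijection, this assigns every variable bit exactly once.

A player holds at most one bit of any node. Two distinct nodes of one level share $B(d-1)\le s/m$ players.

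Since $s/8\ge L\log_2W$, the secret of node $(j,g)$ supplies independent uniform elements $\sigma_1(j,g),\dots,\sigma_L(j,g)$ of $\mathbb F$. Define the *path* by
$$g_1=0,\qquad g_k=\sum_{j<k}\sigma_k(j,g_j)\quad(2\le k\le L).$$

A *world* $y$ is a choice of all the words. Define profiles $x^y,\omega^y$ for the main players as follows. If player $i$ holds a bit of a path node at direction $v_a$, put
$$(x_i^y,\omega_i^y)=\begin{cases}\big(\tfrac12(-(1-\theta),v_a),\ 0\big)&\text{if the bit is }0,\\[2pt]\big(0,\ \tfrac12(1,v_a)\big)&\text{if the bit is }1.\end{cases}$$
All other blocks are zero. In world $y$, we have $\omega_i^y\in\mathcal M_i$ and $h_i(x_i^y)=0$.

Now compare two worlds $y,y'$ through $(\omega^y)^{\mathrm T}x^{y'}$. At a level where their nodes agree, a player contributes $\theta/4$ if it holds a bit of that node equal to $1$ in $y$ and $0$ in $y'$. Otherwise it contributes $0$. A level where the nodes differ contributes at least $-s/(2m)$.

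If the paths differ, some common node has different secrets in the two worlds. By Lemma 5.1, that node contributes at least $\theta s/256$. Since $Ls/(2m)\le\theta s/512$,
$$(\omega^y)^{\mathrm T}x^{y'}\ge\begin{cases}0&\text{if the paths agree},\\ E:=\theta s/512&\text{if they differ}.\end{cases}\tag{12}$$

**Step 3: the game.** Let $Z$ be the convex hull of all the $x^y$. Let $\varrho$ be the distance to $Z$ in the norm $\sum_i\|x_i\|$, and put $\Delta=E/100$.

Mollify $\max\{\varrho-\Delta/2,0\}$ with a smooth probability density supported within distance $\Delta/2$ of the origin in this norm. The result $\varphi$ is smooth, convex and nonnegative. It satisfies
$$\varphi=0\ \text{ on }Z,\qquad\varphi\ge\varrho-\Delta,\qquad\|\nabla_i\varphi\|\le1.$$

Add $N_0$ *consumers* with $\mathcal M_i=\{e_1\}$, so that $N=2N_0$. Let every $\Theta_i$ be $\mathbb B$, and take $b=N/4$ and $x^0=0$. Write $x$ for the main players' profile and $u$ for the sum of the consumers' first coordinates. Give every player the cost
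$$\Phi=\varphi(x)-u.$$
These public data do not depend on the world, and Assumption 3.1 holds with $\gamma=1/4$. The constraint reads $H_0(x)+u\le b$, where $H_0\ge0$ is the sum of the main players' support functions. The choices in Step 1 give the stated bound on $N$.

**Step 4: a small gap reveals $g_L$.** Suppose the output $(x,u)$ is feasible in world $y$ and has gap at most $\Delta/N$.

The profile $(x^y,b)$, with each consumer at $e_1/2$, is feasible. Also $\nabla\varphi(x^y)=0$. Testing the gap at this profile gives $H_0(x)\le b-u\le\Delta$.

Next test the gap at the midpoint of the two profiles, whose main part is $\bar x=(x+x^y)/2$. Convexity of $\Phi$ gives $\varphi(\bar x)+(b-u)/2\le\Delta$. So some $z\in Z$ lies within distance $2\Delta$ of $\bar x$, and
$$(\omega^y)^{\mathrm T}z\le H_0(x)/2+2\Delta\le3\Delta.$$
Write $z$ as a convex combination of the $x^{y'}$. By (12), worlds whose path differs from that of $y$ have total weight at most $0.03$.

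For $g\in\mathbb F$, define
$$\Lambda_g(x)=-\frac{2}{1-\theta}\sum_{i\text{ holding a bit of }(L,g)}e_1^{\mathrm T}x_i.$$
This linear function is 3-Lipschitz in the block norm. At $x^{y'}$, it equals $s/2$ if the path of $y'$ ends at $g$, and lies in $[0,s/m]$ otherwise. Since $x=2\bar x-x^y$,
$$\Lambda_{g_L}(x)\ge0.47s-12\Delta>s/4,$$
$$\Lambda_g(x)\le2s/m+0.03s+12\Delta<s/4\qquad(g\ne g_L).$$
Thus a fixed decoding rule recovers $g_L$ from the output.

**Step 5: $g_L$ is hard to find.** Fix the protocol's randomness. Call a node *exposed* once more than $s/64$ of its bits have been probed. Let $p_k$ be the final fraction of exposed nodes at level $k$. There are at most $C_0Nq$ probes, so
$$\sum_kp_k\le\frac{64C_0Nq}{sW}=\frac{128C_0Lq}{d}\le\frac r8.\tag{13}$$

Let $\tau_k$ be the first round by whose end the path nodes at levels $1,\dots,k-1$ are all exposed. Here $\tau_1=0$, and $\tau_k=\infty$ if there is no such round. Call level $k<L$ *free* if $\tau_{k+1}=\tau_k\le r$. We claim that
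$$\mathbb P(k\text{ is free})\le\mathbb Ep_k.\tag{14}$$

Level $1$ is never free, so let $k\ge2$. Fix a round $t$ and the probe history before it. Fix a node $(j,g)$, with $j<k$, that is not exposed in this history. Condition also on the words of all other nodes and on $\sigma_l(j,g)$ for all $l\ne k$.

The history constrains at most $s/64$ bits of this node. By Lemma 5.1, $\sigma_k(j,g)$ is therefore still uniform. The conditioning determines each of the following.

- It determines $g_1,\dots,g_{k-1}$, and whether $(j,g)$ is the first unexposed path node.
- It determines all probes in round $t$ at levels other than $j$. Players there see only the history and their own bits.
- It determines whether $(j,g)$ becomes exposed in round $t$. Each player holds at most one of its bits, and decides to probe a new bit before seeing it.

Hence the conditioning determines whether $\tau_k=t$ with $(j,g)$ as the first unexposed path node before round $t$. On that event, $g_k$ is uniform, while the set of nodes exposed at level $k$ after round $t$ is fixed. The conditional probability that $k$ is free equals the density of that set, which is at most $p_k$. Summing over these disjoint events proves (14).

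If $\tau_L\le r$, at least $r$ of the $2r$ levels $k<L$ are free. By (13), (14) and Markov's inequality, this has probability at most $1/8$.

If $\tau_L>r$, some path node before level $L$ is unexposed at the end. Apply the same conditioning to the final history and the first such node, with $k=L$. Then $g_L$ is uniform while the output is fixed.

The decoding rule therefore succeeds with probability at most $1/8+1/W\le1/4$. By Step 4, with probability at least $3/4$ the output is infeasible or has gap greater than
$$\frac{\Delta}{N}=\frac{\theta}{102400\,Lm}\ge c\,\frac{\theta^2}{L^2}\ge c\,r^{-2}q^{-4/(n-2)}.$$
∎
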